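# MINIMAX ESTIMATION OF A CONVEX DISCONTINUITY CURVE WITH PINCHED CURVATURE FROM FINITELY MANY NOISY PROJECTIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We consider the recovery of the discontinuity curve of the indicator function of a planar convex body from its Radon transform at $m$ angles. Each projection is measured with Gaussian noise on a grid of step $1/n$. The curvature of the curve lies between two known positive constants. The angles are chosen in advance and may depend on $n$. We find the exact order of the minimax Hausdorff error for every fixed $m$: it is $n^{-1/3}$ for $m=2$, $(\log^2 n/n)^{2/5}$ for $m=3$, and $(\log n/n)^{2/5}$ for $m\ge4$. Thus four projections are as good, in order, as any fixed number of them, and three are not. Four angles that do not depend on $n$ cannot give an error of smaller order than $(n\log n)^{-1/3}$. The algorithm uses angles that merge at different speeds and averages the data along zigzags of chords.

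*2020 Mathematics Subject Classification.* Primary 62G05; Secondary 44A12, 52A10.

*Key words and phrases.* Noisy data, Radon transform, singular locus, Hammer's problem, optimal design.

## 1. INTRODUCTION

A basic task in tomography is to find the discontinuity curve of a function from noisy values of its Radon transform. Let the function be the indicator of a convex body $K\subset\mathbb R^2$. Its Radon transform $\hat f_K(\alpha,t)$ is the length of the chord of $K$ on the line $x\cos\alpha+y\sin\alpha=t$. If the curvature of $\partial K$ lies between two positive constants, then each projection $\hat f_K(\alpha,\cdot)$ has a one-sided singularity,

$$\hat f_K(\alpha,t)\asymp (t_K(\alpha)-t)_+^{1/2}\quad\text{near } t=t_K(\alpha),$$

where $t_K$ is the support function. The singular locus $t=t_K(\alpha)$ determines the curve [9]. With this application in mind, Katsevich and Ramm [7] gave a consistent method for locating such a singularity from noisy equidistant samples. The singular points of one projection supply only two tangent lines, so recovering the curve in this way takes a growing number of projections.

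We determine how accurately the whole singular locus, including the angles that are never observed, can be found from a fixed number $m$ of projections. Let $r_{n,m}$ be the minimax error, uniform in $\alpha$, when the grid step is $1/n$, the noise is Gaussian, the curvature bounds are known, and the $m$ angles are chosen optimally for the given $n$. Our main result is

$$(1.1)\qquad r_{n,1}\asymp1,\qquad r_{n,2}\asymp n^{-1/3},\qquad r_{n,3}\asymp\Big(\frac{\log^2n}{n}\Big)^{2/5},\qquad r_{n,m}\asymp\Big(\frac{\log n}{n}\Big)^{2/5}\quad(m\ge4).$$

The last rate is attained by four nearly parallel beams. Their tilts are $0$, $N^{-1}$, $N^{-3/4}$, $N^{-1/2}$, where $N\asymp(n/\log n)^{1/5}$.

The number four arises as follows. Following a chord in one observed direction and returning in another moves a short arc along $\partial K$. With $m$ suitably spaced directions there are $m-1$ such moves, and they arrange the arcs approximately into a piece of the lattice $\mathbb Z^{m-1}$. The data give noisy differences across the edges of this lattice. The variance of the estimate behaves like an electrical resistance, which grows linearly in dimension one, grows logarithmically in dimension two, and is bounded in dimension three.

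Recovery of a convex body from finitely many projections is known as Hammer's problem. Gardner and McMullen [4] proved that four suitable angles determine every convex body from exact data, and Volčič [12] proved continuity of the inverse map. Bounds on the distance between bodies with equal projections are given in [2]. For noisy equidistant samples, Gardner and Kiderlen [3] constructed a strongly consistent estimator. We know of no published rate of convergence for a bounded number of noisy projections. When all angles are observed in white noise of level $n^{-1/2}$, Goldenshluger and Spokoiny [5] obtained the rate $n^{-2/5}$ up to logarithms, for a wider class of images with convex edges. On our class, three projections already give this power of $n$.

Several ideas used below come from elsewhere. The relation between estimation from noisy differences and resistance is described in [1]. Random paths and logarithmic test functions are the classical tools for proving Pólya's recurrence theorem [8, Chapter 2]. The resonant bodies of §5 are smooth versions of the regular polygons in [4], and similar resonances occur in boxcar deconvolution [6].

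In §2 we state the model and construct the algorithm for $m=3,4$. Its error is bounded in §3. The case $m=2$ is treated in §4. In §5 we prove the matching lower bounds and show that four angles independent of $n$ do not attain the optimal rate. All lemmas are proved in the Appendix.

## 2. FINDING THE CURVE FROM CLOSELY SPACED PROJECTIONS

Fix $0<\varrho_0<\varrho_1$ with $\varrho_0<1$. Let $\mathcal K$ be the class of convex bodies in the closed unit disc whose boundary is $C^{1,1}$ and has curvature in $[1/\varrho_1,1/\varrho_0]$ almost everywhere. By Blaschke's rolling theorem [10, §3.2], at each boundary point of $K\in\mathcal K$ there are a tangent disc of radius $\varrho_0$ contained in $K$ and a tangent disc of radius $\varrho_1$ containing $K$. We call them the inner and outer discs. The data are

$$(2.1)\qquad u_{ji}=\hat f_K(\alpha_j,i/n)+\xi_{ji},\qquad 0\le j\le m-1,\quad |i|\le n,$$

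where the $\xi_{ji}$ are independent $\mathcal N(0,\sigma^2)$ variables and $\sigma>0$. The error is measured by the Hausdorff distance $d_H(K,L)=\max_\alpha|t_K(\alpha)-t_L(\alpha)|$. Put

$$(2.2)\qquad r_n(\alpha_0,\dots,\alpha_{m-1})=\inf_{K^*}\sup_{K\in\mathcal K}E\,d_H(K^*,K),\qquad r_{n,m}=\inf_{\alpha_0,\dots,\alpha_{m-1}}r_n(\alpha_0,\dots,\alpha_{m-1}),$$

where $K^*$ ranges over all estimators. Unless stated otherwise, constants depend only on $\varrho_0,\varrho_1,\sigma,m$, and $n$ is sufficiently large.

Write

$$K=\{a\le x\le a',\ g_-(x)\le y\le g_+(x)\},\qquad s_K(x)=\min(x-a,\,a'-x)^{1/2}.$$

We call $a,a'$ the ends of $K$. The line $x=t+by$ is said to have tilt $b$. The area of $K\cap\{x\le t+by\}$ is

$$(2.3)\qquad V_K(b,t)=\int_{-\infty}^{t\cos\alpha}\hat f_K(\alpha,\tau)\,d\tau,\qquad \alpha=-\arctan b.$$

Every projection has total variation at most $4$. Hence the Riemann sums of (2.3) with step $1/n$ or $2/n$ have error $O(1/n)$.

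Let $m\in\{3,4\}$, $d=m-1$, and $\mu=5-m$. Let $R$ be the largest integer such that $N:=R^{2(d-1)}\le(n/\log^\mu n)^{1/5}$. We use the angles $\alpha_j=-\arctan b_j$, where

$$(2.4)\qquad b_0=0,\qquad b_j=R^{j-1}/N\quad(1\le j\le d).$$

Thus $b_1=N^{-1}$ and $b_d=N^{-1/2}$. The construction involves a small constant $c_0$ and a large constant $C_0\ge1/c_0$, chosen in this order.

Suppose that a preliminary estimate $\tilde K\in\mathcal K$ is available, with boundary functions $\tilde g_\pm$ and with $\tilde s=s_{\tilde K}$. We wish to estimate $v=g_+-\tilde g_+$ at a point $x_0$ for which

$$s:=\tilde s(x_0)\ge C_0b_d .$$

Put $F(J)=\int_Jv\,dx$. For $x$ near $x_0$ and $1\le j\le d$, draw the chord of $\tilde K$ with tilt $b_j$ from the point $(x,\tilde g_-(x))$. Let $T_jx$ be the abscissa of its upper endpoint. Define

$$(2.5)\qquad G_j(x)=(V_K-V_{\tilde K})\big(b_j,\,x-b_j\tilde g_-(x)\big)-(V_K-V_{\tilde K})(0,x),$$

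and put $G_j([x,x'])=G_j(x')-G_j(x)$. The number $G_j(x)$ compares the areas of the two bodies in a thin wedge, and we shall see that it is close to $F([x,T_jx])$. Therefore $G_j(J)$, which can be estimated from the data, is close to $F(T_jJ)-F(J)$.

Introduce the coordinate

$$\theta(x)=\int_{x_0}^x\frac{dx'}{\tilde g_+(x')-\tilde g_-(x')}.$$

Let $I$ be the interval of the $x$-axis with midpoint $x_0$ and $\theta$-length $b_1$, and let $|I|$ be its ordinary length. Let $\ell_*$ be the largest power of $2$ not exceeding $c_0\min(R,s/b_d)$. We move $I$ along the following random path, in which all exponents are independent.

* For $\ell=1,2,4,\dots,\ell_*$ in turn, *stage $\ell$* applies $T_1^{k_1}$, then $T_2^{k_2}$, and so on up to $T_d^{k_d}$. Each exponent is uniform on $\{\ell,\dots,2\ell-1\}$. Let $J^*$ be the image of $I$ after these stages, and let $x^*$ be its left endpoint.
* The *closing stage* applies $T_1^{k_1},\dots,T_{d-1}^{k_{d-1}}$ in this order. Each exponent is uniform on $\{0,\dots,R-1\}$.

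Taken one map at a time, the path is a sequence of intervals $J_0=I$, $J_i=T_{j_i}J_{i-1}$, $1\le i\le p$, which we call cells. Let $\mathsf M$ denote the average over the exponents, which is a finite sum. Define

$$(2.6)\qquad \Lambda(G)=\mathsf M\Big[\frac{b_1}{b_d}\,G_d(x^*)-\sum_{i=1}^pG_{j_i}(J_{i-1})\Big].$$

**A. Algorithm for three or four projections.**

(i) Choose $\tilde K$ to minimize, over $L\in\mathcal K$,

$$(2.7)\qquad \max_{j=0,1}\ \max_B\ (\#B)^{-1/2}\Big|\sum_{i\in B}\big(u_{ji}-\hat f_L(\alpha_j,i/n)\big)\Big|,$$

where $B$ runs over the blocks of consecutive even indices.

(ii) Define $G_j^*$ by (2.5), with each $V_K(b_j,t)$, $0\le j\le d$, replaced by $\frac2n\sum u_{ji}$. The sum is over the odd $i$ with $i/n\le t\cos\alpha_j$. At the grid points $x_0\in n^{-1}\mathbb Z$ between the ends of $\tilde K$, put

$$g_+^*(x_0)=\begin{cases}\tilde g_+(x_0)+\Lambda(G^*)/|I|&\text{if } \tilde s(x_0)\ge C_0b_d,\\ \tilde g_+(x_0)&\text{if } C_0b_1\le\tilde s(x_0)<C_0b_d.\end{cases}$$

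Obtain $g_-^*$ in the same way after rotating the plane by $\pi$. This rotation preserves each family of observed lines.

(iii) Among the bodies $L\in\mathcal K$ whose ends are within $C_0N^{-2}$ of those of $\tilde K$, choose $K^*$ to minimize the maximum of $\tilde s\,|g^L_\pm-g^*_\pm|$ over these grid points and both signs.

Both minimizations are of continuous functions on compact sets, so measurable minimizers exist. We do not study their computational cost.

## 3. ACCURACY OF THE ALGORITHM

We begin with the geometry of the class $\mathcal K$.

**Lemma 1.** (a) *Let $K\in\mathcal K$ and $s=s_K(x)>0$. Let $y_*$ be the ordinate of the point of $K$ over the end nearest to $x$. Then*

$$(3.1)\qquad g_+(x)-g_-(x)\ge cs,\quad |g_\pm(x)-y_*|\le Cs,\quad |g_\pm'(x)|\le C/s,\quad |g''_\pm(x)|\le C/s^3,$$

*the last bound holding almost everywhere.*

(b) *Suppose that the ends of $K,L\in\mathcal K$ differ by at most $\eta$, and that $s_K|g^K_\pm-g^L_\pm|\le\eta$ wherever $s_K^2\ge2\eta$. Then $d_H(K,L)\le C\eta$.*

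The next lemma shows that two close projections nearly determine a body. It will control the error of $\tilde K$.

**Lemma 2.** *Let $K,L\in\mathcal K$ and $0<b\le1$. Put*

$$\omega(\tau)=\max_{\gamma\in\{0,b\}}\ \sup_{|t-t'|\le\tau}\big|(V_K-V_L)(\gamma,t)-(V_K-V_L)(\gamma,t')\big|.$$

*There is a constant $C_1$ with the following property. If $\omega(b^2)\le Wb^3$ with $W\ge1$, then the ends of $K$ and $L$ differ by at most $C_1W^2b^2$, and*

$$(3.2)\qquad s\,|g^K_\pm(x)-g^L_\pm(x)|\le C\Big(\frac{\omega(s^2)}b+b^2\Big)\qquad\text{whenever } s=s_K(x)\ge C_1W^2b.$$

We now turn to the correction (2.6). Let $x_0$ and $s=\tilde s(x_0)\ge C_0b_d$ be as in §2, and let $\Delta=[x_0-s^2/2,\,x_0+s^2/2]$. The statements that involve $K$ will use the following assumption:

$$(3.3)\qquad \text{the ends of } K,\tilde K\text{ differ by at most } s^2/4,\quad\text{and}\quad |g_\pm-\tilde g_\pm|\le\varepsilon\le s\ \text{ on }\Delta.$$

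**Lemma 3.** *For $|x-x_0|\le s^2/4$ and $1\le j\le d$,*

$$(3.4)\qquad \theta(T_jx)-\theta(x)=b_j+O(b_j^2/s),\qquad \frac{d\theta(T_jx)}{d\theta(x)}=1+O(b_j^2/s^2).$$

*If (3.3) holds, then*

$$(3.5)\qquad G_j(x)=F([x,T_jx])+O(b_j\varepsilon^2).$$

Every path has $p\le CR$ steps, and $\sum_ib_{j_i}\le 8\ell_*b_d+2b_d\le10c_0s$. By (3.1), the interval $|x-x_0|\le s^2/4$ contains a range $|\theta|\le cs$. Hence, for $c_0$ small, all cells stay in that interval and the algorithm is well defined. By (3.4), any composition of consecutive steps has

$$(3.6)\qquad \theta\text{-derivative }\ 1+O(b_d/s).$$

We take $C_0\ge\max(C_1,4)$ so large that these derivatives lie in $[0.9,1.1]$, and that $T_j$ increases $\theta$ by an amount in $[0.9b_j,1.1b_j]$.

The next lemma gives the bias and the variance of the correction. It does not require the maps $T_j$ to commute.

**Lemma 4.** (a) *If (3.3) holds, then $|F(I)-\Lambda(G)|\le C(s\varepsilon^2+b_1b_d\,\varepsilon)$.*

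(b) *Let $\Phi(x)=\mathsf M\,\#\{1\le i\le p:\ x\in J_{i-1}\}$. If a measure $\lambda$ gives every cell mass at most $\lambda_0$, then*

$$(3.7)\qquad \int\Phi^2\,d\lambda\le C\lambda_0\,\mathcal E,\qquad \mathcal E:=\sum_{\ell=1,2,4,\dots,\ell_*}\ell^{\,2-d}+\frac R{\ell_*}.$$

The sum in (3.7) is bounded for $d=3$ and is $O(\log n)$ for $d=2$. Also, $sR/\ell_*\le C\max(s,Rb_d)\le C$. Therefore

$$(3.8)\qquad s\,\mathcal E\le C\log^{\mu-1}n.$$

We can now bound the error of the algorithm.

**Theorem 1.** *In the model (2.1) with the tilts (2.4), Algorithm A satisfies*

$$\sup_{K\in\mathcal K}E\,d_H(K^*,K)\le\begin{cases}C(\log^2n/n)^{2/5}&\text{if } m=3,\\ C(\log n/n)^{2/5}&\text{if } m=4.\end{cases}$$

*Proof.* Both bounds are of order $N^{-2}$, and $d_H\le2$ on $\mathcal K$. It suffices to prove that $d_H(K^*,K)\le CN^{-2}$ with probability $1-O(1/n)$.

There are $O(n^2)$ blocks in (2.7). With probability at least $1-1/n$, the criterion is therefore at most $C\sqrt{\log n}$ at $L=K$, and hence also at $L=\tilde K$. We condition on even-indexed data for which this holds. For the pair $\tilde K,K$ and $b=b_1$, it follows that

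$$\omega(\tau)\le C(\tau\log n/n)^{1/2}\le C\tau^{1/2}N^{-5/2}\qquad(\tau\ge1/n).$$

In particular $\omega(b_1^2)\le b_1^3$. By Lemma 2 with $W=1$, the ends of $K$ and $\tilde K$ differ by at most $C_0N^{-2}$, and

$$(3.9)\qquad \tilde s\,|g_\pm-\tilde g_\pm|\le C(\tilde sN^{-3/2}+N^{-2})\qquad\text{where }\tilde s\ge C_0b_1.$$

We claim that, with conditional probability $1-O(1/n)$,

$$(3.10)\qquad \tilde s\,|g_\pm^*-g_\pm|\le CN^{-2}$$

at all grid points of step (ii). Where $\tilde s<C_0N^{-1/2}$, this follows from (3.9).

Let $s=\tilde s(x_0)\ge C_0N^{-1/2}$. By (3.9), assumption (3.3) holds with $\varepsilon=CN^{-3/2}$. Since $|I|\asymp s/N$,

$$(3.11)\qquad s\,|g_+^*(x_0)-g_+(x_0)|\le s\Big|v(x_0)-\frac{F(I)}{|I|}\Big|+CN|F(I)-\Lambda(G)|+CN|\Lambda(G^*)-\Lambda(G)|.$$

The interval $I$ is centered at $x_0$, and $|v''|\le C/s^3$ on it. So the first term is at most $C|I|^2/s^2\le CN^{-2}$. By Lemma 4(a), the second term is at most $C(N\varepsilon^2+b_d\varepsilon)\le CN^{-2}$.

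The variable $Z=\Lambda(G^*)-\Lambda(G)$ is conditionally Gaussian, since it is an affine function of the odd-indexed data. Each path involves $O(R)$ Riemann sums, so $N|EZ|\le CNR/n\le CN^{-2}$. The first term of (2.6) has variance at most $C(b_1/b_d)^2/n=C/(nN)$.

In the second term of (2.6), an observation can enter only if its line crosses the graph of $\tilde g_-$ over a cell. If the crossing has abscissa $x$, the weight of the observation is at most $2\Phi(x)/n$ in absolute value. Let $\lambda$ count the crossings of all observed lines. Each cell has $\lambda$-mass at most $Cns/N$. By (3.7) and (3.8), this term has variance at most

$$Cn^{-2}\int\Phi^2\,d\lambda\le\frac{Cs\,\mathcal E}{nN}\le\frac{C\log^{\mu-1}n}{nN}.$$

Consequently $\operatorname{Var}(NZ)\le CN^{-4}/\log n$. The same argument applies to $g_-^*$. The Gaussian tail bound, summed over $O(n)$ grid points, proves (3.10).

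The body $K$ is admissible in step (iii). By (3.10) and the choice of $K^*$, we have $\tilde s\,|g_\pm^{K^*}-g_\pm|\le CN^{-2}$ at the grid points. Where $\tilde s\ge C_0b_1$, the functions $s_K$, $s_{K^*}$, $\tilde s$ are comparable. By (3.1), passing from a grid point to a point within $1/n$ of it adds $O(1/n)$ to the last bound. Lemma 1(b), with $\eta$ a large multiple of $N^{-2}$, completes the proof. ∎

## 4. THE CASE OF TWO PROJECTIONS

For $m=2$ no correction is needed. Take the tilts $0$ and $b=n^{-1/6}$, which balances the two terms in (3.2). Let $K^*$ minimize

$$\max_{j=0,1}\ \max_k\Big|\sum_{i\le k}\big(u_{ji}-\hat f_L(\alpha_j,i/n)\big)\Big|$$

over $L\in\mathcal K$. Let $S=\max_{j,k}|\sum_{i\le k}\xi_{ji}|$. For the pair $K,K^*$ and every $\tau$, we have

$$\omega(\tau)\le C(S+1)/n\le Wb^3,\qquad W:=1+C(S+1)/\sqrt n.$$

By Lemma 2, the ends differ by at most $C_1W^2b^2$, and $s_K|g_\pm^{K^*}-g_\pm|\le CWb^2$ wherever $s_K\ge C_1W^2b$. Lemma 1(b) gives $d_H(K^*,K)\le CW^4b^2$. Doob's maximal inequality gives $EW^4\le C$. We have obtained

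**Theorem 2.** *In the model (2.1) with the two tilts $0$ and $n^{-1/6}$, this estimator satisfies $\sup_{K\in\mathcal K}E\,d_H(K^*,K)\le Cn^{-1/3}$.*

## 5. LOWER BOUNDS

Now the angles are arbitrary. The Kullback–Leibler divergence between the laws of the data for $K$ and $L$ is

$$\mathcal I(K,L)=\frac1{2\sigma^2}\sum_{j,i}\big(\hat f_K-\hat f_L\big)^2(\alpha_j,i/n).$$

We use two standard facts [11, Theorems 2.2 and 2.5].

(T1) If $K,L\in\mathcal K$, $d_H(K,L)\ge\delta$, and $\mathcal I(K,L)\le C$, then $r_n\ge c\delta$.

(T2) If $K_0,\dots,K_M\in\mathcal K$, $M\ge2$, have pairwise distances at least $\delta$, and $\mathcal I(K_l,K_0)\le\frac1{10}\log M$ for all $l$, then $r_n\ge c\delta$.

Fix $\varrho$ with $\varrho_0<\varrho<\min(\varrho_1,1)$. Let $D_h$ be the body whose boundary has polar radius $\varrho+h(\phi)$. There is $c_1>0$ such that $AD_h\in\mathcal K$ whenever $\|h\|_{C^2}\le c_1$ and the linear map $A$ satisfies $\|A-\mathrm{Id}\|\le c_1$. For such bodies, $d_H(AD_{h_1},AD_{h_2})\asymp\|h_1-h_2\|_\infty$.

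Call a set of angles *$q$-resonant* if there are such a map $A$ and a number $\phi_0$ for which the vectors $A^T(\cos\alpha,\sin\alpha)$, with $\alpha$ in the set, all have polar angles in $\phi_0+(\pi/q)\mathbb Z$.

**Lemma 5.** (a) *If the set of all observed angles is $q$-resonant, then $r_n\ge cq^{-2}$.*

(b) *If it becomes $q$-resonant after one angle is removed, and $q^4\le n$, then $r_n\ge c(q^2n\log n)^{-1/3}$.*

(c) *Two angles whose lines meet at an angle $\beta\in(0,\pi/2]$ are $q$-resonant for some $q\le C/\beta$.*

This lemma handles widely spaced angles. For close angles we perturb the disc away from the points that produce the singularities of the observed projections.

**Lemma 6.** *Let $\|h\|_{C^2}\le c_1$, $\|h\|_\infty\le\delta$, and $\|h'\|_\infty\le\delta'$, where $\delta\le\delta'$ and $\delta$ is sufficiently small. Suppose that $|\sin(\phi-\alpha_j)|\ge1/(2m)$ on the support of $h$ for every $j$. Then*

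$$(5.1)\qquad \mathcal I(D_h,D_0)\le Cn\sum_j\int_0^{2\pi}|h(\phi)+h(2\alpha_j-\phi)|^2\,d\phi+Cn(\delta\delta')^2+C\delta\delta'.$$

For odd $h$, the integrand in (5.1) equals $|h(\phi)-h(\phi-2\alpha_j)|^2$. We can now prove the main result.

**Theorem 3.** *For the class $\mathcal K$, the model (2.1), and every fixed $m\ge1$, the minimax error $r_{n,m}$ defined in (2.2) has the order given in (1.1).*

*Proof.* The upper bounds follow from Theorems 1 and 2, since extra projections can be ignored. We prove the lower bounds uniformly in the angles. The angles matter only modulo $\pi$, and by rotation we may assume that $\alpha_0=0$.

*One projection.* Apply Lemma 5(a) with $q=1$.

*Two projections.* Let $\beta=|\alpha_1|\le\pi/2$. If $\beta\ge n^{-1/6}$, parts (a) and (c) of Lemma 5 give $r_n\ge c\beta^2\ge cn^{-1/3}$. Otherwise, fix a smooth $w\ne0$ supported in $[\pi/3,2\pi/3]$, and put

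$$h(\phi)=n^{-1/3}\big(w(\phi)-w(-\phi)\big),\qquad|\phi|\le\pi.$$

By (5.1), $\mathcal I(D_h,D_0)\le Cn^{1/3}\beta^2+o(1)\le C$, and (T1) applies.

*Three projections.* Suppose first that two of the directions meet at an angle of at least $n^{-1/12}$. Parts (b) and (c) of Lemma 5 give $r_n\ge cn^{-7/18}(\log n)^{-1/3}$. This exceeds the required bound, since $7/18<2/5$.

It remains to consider $|\alpha_1|,|\alpha_2|\le n^{-1/12}$. Put $N=(n/\log^2n)^{1/5}$, $Q=n^{1/24}$, and

$$\chi(k)=\Big(1-\frac{\log(1+|k|)}{\log Q}\Big)_+,\qquad k\in\mathbb Z^2.$$

For the unit vectors $e_1,e_2$,

$$\sum_k|\chi(k+e_j)-\chi(k)|^2\le\frac C{\log^2Q}\sum_{|k|\le Q}(1+|k|)^{-2}\le\frac C{\log n}.$$

Define on the real line

$$w_0(\phi)=\max_k\ \chi(k)\,\mathbf 1\{|\phi-2k_1\alpha_1-2k_2\alpha_2|\le1/N\}.$$

A difference of two maxima is bounded by the largest termwise difference. Hence, whether or not the intervals overlap,

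$$(5.2)\qquad \int|w_0(\phi+2\alpha_j)-w_0(\phi)|^2\,d\phi\le\frac2N\sum_k|\chi(k+e_j)-\chi(k)|^2\le\frac C{N\log n},\qquad j=1,2.$$

Let $w$ be the convolution of $w_0$ with $N\kappa(N\,\cdot)$, where $\kappa$ is a fixed smooth probability density supported in $[-1,1]$. Then $w$ obeys the same bound, $0\le w\le w(0)=1$, $|w'|\le CN$, and $|w''|\le CN^2$. Its support lies in $|\phi|\le Cn^{-1/24}$.

Choose $M\asymp n^{1/24}$ translates $w_l$ of $w$ with disjoint supports in $[\pi/3,2\pi/3]$. Put $h_l(\phi)=c_2N^{-2}(w_l(\phi)-w_l(-\phi))$. For small $c_2$, the bodies $D_0,D_{h_1},\dots,D_{h_M}$ belong to $\mathcal K$ and have pairwise distances at least $cc_2N^{-2}$. Since $nN^{-6}\to0$, (5.1) and (5.2) give

$$\mathcal I(D_{h_l},D_0)\le\frac{Cc_2^2\,n}{N^5\log n}+o(1)=Cc_2^2\log n+o(1).$$

For $c_2$ small enough, (T2) yields $r_n\ge cN^{-2}$.

*Four or more projections.* There is an interval of length $\pi/(2m)$ on which $|\sin(\phi-\alpha_j)|\ge1/(2m)$ for all $j$. Put $N=(n/\log n)^{1/5}$. In this interval place $M\asymp N$ bumps $h_l(\phi)=c_2N^{-2}\kappa(N(\phi-\phi_l))$ with disjoint supports. By (5.1),

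$$\mathcal I(D_{h_l},D_0)\le Cc_2^2\,nN^{-5}+o(1)=Cc_2^2\log n+o(1).$$

For small $c_2$, (T2) again gives $r_n\ge cN^{-2}$. ∎

With four projections, the optimal rate requires angles that depend on $n$. Indeed, any three angles are $q$-resonant for some $q$, because three distinct lines through the origin can be taken to any three nearby lines by a linear map close to the identity. Lemma 5(b) then gives

**Theorem 4.** *For the class $\mathcal K$, the model (2.1), and any four angles independent of $n$, one has $r_n(\alpha_0,\dots,\alpha_3)\ge c(n\log n)^{-1/3}$ for all large $n$. Here $c>0$ may depend on the angles.*

## APPENDIX

*Proof of Lemma 1.* (a) The body contains the convex hull of its inner discs at the two ends. This gives the first bound. The outer disc at the nearest end gives the second. The outer discs at both ends and the concavity of $g_+$ give

$$-\big(2\varrho_1/(a'-x)\big)^{1/2}\le g_+'(x)\le\big(2\varrho_1/(x-a)\big)^{1/2},$$

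and $g_-$ is treated in the same way. Finally, $|g_\pm''|\le\varrho_0^{-1}(1+g_\pm'^2)^{3/2}$ and $s\le1$.

(b) We may assume that $\eta$ is small. Let $\Sigma$ be the vertical strip where $s_K^2\ge2\eta$. In it $s_L\asymp s_K$. Let $P\in\partial K\cap\Sigma$ have abscissa $x$ and outer unit normal $\nu$, and put $s=s_K(x)$. The inner disc at $P$ lies between the ends of $K$. Hence $\varrho_0(1-|\nu_1|)\le s^2$, and so $|\nu_2|\le Cs$. If $|z|\le\eta/s$, the distance from $P+(0,z)$ to that disc is at most

$$|z\nu_2|+z^2/(2\varrho_0)\le C\eta.$$

Thus both endpoints of every vertical chord of $L$ in $\Sigma$ lie within $C\eta$ of $K$. By convexity, so does all of $L\cap\Sigma$.

Contracting $L$ toward the center of an inner disc, with ratio $1-3\eta/\varrho_0$, moves points by at most $C\eta$ and takes $L$ into $L\cap\Sigma$. Therefore $L$ lies within $C\eta$ of $K$. The same argument applies with the bodies interchanged. ∎

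*Proof of Lemma 2.* The function $\omega$ is nondecreasing and subadditive, so $\omega(\tau)\le2Wb\tau$ for $\tau\ge b^2$. For $\gamma\in\{0,b\}$ put $a_K(\gamma)=\min_K(x-\gamma y)$, and let $\eta=|a_K(\gamma)-a_L(\gamma)|$. The open strip between the two supporting lines misses one of the bodies. By the inner disc condition, it cuts off an area of at least $c\eta^{3/2}$ from the other. So $c\eta^{3/2}\le\omega(\eta)$, which implies $\eta\le CW^2b^2$.

Let $y_*^K$ be the ordinate of the leftmost point of $K$. The outer disc gives $a_K(b)=a_K(0)-by_*^K+O(b^2)$. Therefore $|y_*^K-y_*^L|\le CW^2b$. The right ends are treated in the same way.

Let $s=s_K(x_0)\ge C_1W^2b$, with $C_1$ large, and let $y_*^K$ now refer to the end nearest to $x_0$. Make the change of variables

$$(x,y)\mapsto\big((x-x_0)/s^2,\ (y-y_*^K)/s\big).$$

It divides areas by $s^3$ and changes the tilt $b$ into $\beta=b/s\le1/C_1$. We keep the same notation for the transformed objects. By (3.1) and the bounds just proved, the boundary functions of both bodies are bounded in $C^{1,1}[-\frac12,\frac12]$, and $g_+-g_-\ge c$ there.

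For $|t|\le\frac14$ and $0\le\gamma\le\beta$, the line $x=t+\gamma y$ meets the boundary of either body at two ordinates $y_\pm(\gamma,t)$. By the implicit function theorem, these functions are bounded in $C^{1,1}$, and $y_+-y_-\ge c$. The classical formulas for the derivatives of a cut-off area are

$$(\mathrm A.1)\qquad \partial_tV=y_+-y_-,\qquad \partial_\gamma V=\tfrac12(y_+^2-y_-^2).$$

Hence, for $|t|\le\frac18$,

$$\partial_\gamma V(\tfrac\beta2,t)=\frac{V(\beta,t)-V(0,t)}\beta+O(\beta^2),$$

$$\partial_tV(\tfrac\beta2,t)=\sum_{\gamma\in\{0,\beta\}}\frac{V(\gamma,t+\beta)-V(\gamma,t-\beta)}{4\beta}+O(\beta^2).$$

In the original coordinates, each line on the right-hand sides is within $Cs^2$ of the parallel supporting lines of both bodies at the nearest end. On these lines, the transformed $V_K-V_L$ therefore differs by at most $C\omega(s^2)/s^3$ from a common constant. This constant is zero for the left end, and is the difference of the total areas for the right end. It cancels in the difference quotients. So the gradients of $V_K$ and $V_L$ at $(\beta/2,t)$ differ by at most

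$$(\mathrm A.2)\qquad C\Big(\frac{\omega(s^2)}{s^3\beta}+\beta^2\Big)=\frac C{s^2}\Big(\frac{\omega(s^2)}b+b^2\Big).$$

By (A.1), $y_\pm=\partial_\gamma V/\partial_tV\pm\frac12\partial_tV$. Hence $|y_\pm^K-y_\pm^L|$ at $(\beta/2,t)$ obeys a bound of the form (A.2). Choose $t$ so that the line passes through $(0,g^K_\pm(0))$. Since $g_\pm^L$ is Lipschitz, $|g_\pm^K(0)-g_\pm^L(0)|$ obeys such a bound as well. Returning to the original coordinates gives (3.2). ∎

*Proof of Lemma 3.* Write $b=b_j$, $T=T_j$, and $X=\tilde g_+-\tilde g_-$. On $\Delta$ we have $\tilde s\asymp s$, so (3.1) applies there with this $s$. Also, $b/s\le1/C_0$ is small. The equation $Tx=x+b(\tilde g_+(Tx)-\tilde g_-(x))$ gives

$$Tx-x=bX(x)\big(1+O(b/s)\big).$$

On $[x,Tx]$ the function $X$ changes by a factor $1+O(b/s)$. This proves the first formula in (3.4). Next,

$$T'(x)=\frac{1-b\tilde g_-'(x)}{1-b\tilde g_+'(Tx)}=1+bX'(x)+O(b^2/s^2),\qquad \frac{X(Tx)}{X(x)}=1+bX'(x)+O(b^2/s^2).$$

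The quotient of these two expressions is $d\theta(Tx)/d\theta(x)$. This proves the second formula.

For a point $P=(x_P,y_P)$, let

$$\chi_P(x',y)=\mathbf 1\{x'\le x_P+b(y-y_P)\}-\mathbf 1\{x'\le x_P\}.$$

This function is supported in a double wedge with apex $P$. Take $P=(x,\tilde g_-(x))$ and $Q=(Tx,\tilde g_+(Tx))$. Then

$$G_j(x)=\iint(\mathbf 1_K-\mathbf 1_{\tilde K})\,\chi_P,\qquad \chi_P=\mathbf 1\{x<x'\le Tx\}+\chi_Q.$$

Under (3.3), each line through $P$ with tilt in $[0,b]$ crosses both boundary graphs of both bodies over $\Delta$. By convexity, the integral may be restricted to $x'\in\Delta$. There $\mathbf 1_K-\mathbf 1_{\tilde K}=e_+-e_-$ almost everywhere, where $e_\pm=\mathbf 1\{y\le g_\pm\}-\mathbf 1\{y\le\tilde g_\pm\}$. Consequently

$$G_j(x)=F([x,Tx])+\iint_{\Delta\times\mathbb R} e_+\chi_Q-\iint_{\Delta\times\mathbb R} e_-\chi_P.$$

Where $e_-\chi_P\ne0$, we have $|y-y_P|\le\varepsilon+(Cb/s)|y-y_P|$, and so $|y-y_P|\le2\varepsilon$. This part of the double wedge has area $4b\varepsilon^2$. The same bound holds for $e_+\chi_Q$, and (3.5) follows. ∎

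*Proof of Lemma 4.* All lengths and $L^1$ norms in this proof refer to the coordinate $\theta$.

(a) By (3.5), $F(J_i)-F(J_{i-1})=G_{j_i}(J_{i-1})+O(b_{j_i}\varepsilon^2)$. Summing along the path gives

$$(\mathrm A.3)\qquad F(I)=F(J_p)-\sum_{i=1}^pG_{j_i}(J_{i-1})+O(s\varepsilon^2).$$

Fix $J^*$ and put $H_j=[x^*,T_jx^*]$. We show that the possible final cells nearly tile $H_d$. Define

$$\psi_1=\mathbf 1_{J^*},\qquad\psi_{j+1}=\sum_{k=0}^{R-1}\psi_j\circ T_j^{-k}.$$

We claim that

$$(\mathrm A.4)\qquad \|\psi_j-\mathbf 1_{H_j}\|_1\le Cb_jb_d/s,\qquad1\le j\le d.$$

For $j=1$ this follows from (3.4) and (3.6). Suppose that it holds for some $j<d$. The intervals $T_j^kH_j$, $0\le k<R$, tile $[x^*,T_j^Rx^*]$ exactly. By (3.6), $\psi_{j+1}$ therefore differs from the indicator of this interval by at most $CRb_jb_d/s$ in $L^1$. Since $Rb_j=b_{j+1}$, (3.4) shows that the distance between $T_j^Rx^*$ and $T_{j+1}x^*$ is $O(b_{j+1}^2/s)$. This proves (A.4).

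Now $\psi_d$ is the sum of the indicators of the $R^{d-1}=b_d/b_1$ equally likely final cells. Also, $|v\,dx/d\theta|\le Cs\varepsilon$. By (A.4) and (3.5),

$$\mathsf M[F(J_p)\mid J^*]=\frac{b_1}{b_d}\big(F(H_d)+O(b_d^2\varepsilon)\big)=\frac{b_1}{b_d}G_d(x^*)+O(b_1\varepsilon^2+b_1b_d\varepsilon).$$

Averaging (A.3) gives the assertion.

(b) We first show that, within one stage $\ell$, different exponent vectors $k,k'$ take a given point to points at least $b_1/2$ apart, and that this remains true after any common continuation of the path. Let $j$ be the last index at which the vectors differ, say $k_j>k_j'$. All exponents are less than $2c_0R$. After the first $j-1$ powers, the two points are therefore at most

$$2.2\,c_0R\sum_{i<j}b_i\le5c_0b_j$$

apart. After $T_j^{k_j'}$ they are at most $6c_0b_j$ apart. The additional steps $T_j$ move one of them by at least $0.9b_j$. All later steps are common, and together they multiply the distance by at least $0.9$. For $c_0$ small, the result is at least $b_j/2\ge b_1/2$.

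Write $\Phi=\sum_\ell\Phi_\ell+\Phi_{\rm cl}$ according to the stage of the step $i$. For $\ell\ge2$, fix all exponents except those of stage $\ell/2$. Each of the at most $2d\ell$ cells of stage $\ell$ then has $(\ell/2)^d$ equally likely positions. These have length at most $2b_1$, and their left endpoints are at least $b_1/2$ apart. So at most five of them contain a given point. It follows that

$$\sup\Phi_\ell\le C\ell^{1-d},\qquad\int\Phi_\ell\,d\lambda\le2d\ell\lambda_0.$$

These bounds also hold for $\ell=1$. Hence

$$\int\Big(\sum_\ell\Phi_\ell\Big)^2d\lambda\le2\sum_\ell\sup\Phi_\ell\sum_{\ell'\le\ell}\int\Phi_{\ell'}\,d\lambda\le C\lambda_0\sum_\ell\ell^{\,2-d}.$$

The closing stage has at most $2R$ steps, so $\int\Phi_{\rm cl}\,d\lambda\le2R\lambda_0$. Every step moves the cell to the right by at least $b_1/2$, so one path covers a given point at most five times. All cells of the closing stage lie within $Cb_d$ of $x^*$. If all exponents except the last one of stage $\ell_*$ are fixed, then $x^*$ is uniform on $\ell_*$ points that are at least $b_d/2$ apart. Therefore $\sup\Phi_{\rm cl}\le C/\ell_*$, and

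$$\int\Phi_{\rm cl}^2\,d\lambda\le C\lambda_0R/\ell_*.$$

This proves (3.7). ∎

*Proof of Lemma 5.* Let $h(\phi)=\delta\sin k(\phi-\phi_0)$, where $k$ is a positive multiple of $q$ and $\delta\le c_1/(3k^2)$. We compare $AD_h$ and $AD_{-h}$, whose distance is of order $\delta$.

The projection of $AD_h$ at the angle $\alpha$ is determined by the projection of $D_h$ at the polar angle $\psi$ of $A^T(\cos\alpha,\sin\alpha)$. Reflection in the line through the origin with polar angle $\psi$ preserves projections at the angle $\psi$. It takes $D_{-h}$ to $D_{\bar h}$, where

$$\bar h(\phi)=\delta\sin\big(k(\phi-\phi_0)-2k(\psi-\phi_0)\big).$$

At the resonant angles $\bar h=h$, so the two bodies have equal projections there. Taking $k=q$ and $\delta=c_1/(3q^2)$, and using (T1), proves (a).

For (b), put $M=\lceil(n\log n/q^4)^{1/6}\rceil$ and

$$\delta=\frac{c_1}{3q^2M^2}\asymp(q^2n\log n)^{-1/3}.$$

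Let $\psi$ correspond to the remaining angle. By Dirichlet's theorem, there is a positive multiple $k\le qM$ of $q$ such that $k(\psi-\phi_0)$ is within $\pi/M$ of $\pi\mathbb Z$. Then $\|h-\bar h\|_\infty\le2\pi\delta/M$. The bodies $K=AD_h$ and $L=AD_{\bar h}$ therefore satisfy $d_H(K,L)\le\eta:=C(n\log n)^{-1/2}$. At the remaining angle, $L$ has the same projection as $AD_{-h}$.

Rotate so that this angle is zero, and let $z(x)$ be the distance from $x$ to the nearest end of $K$. We claim that

$$(\mathrm A.5)\qquad |\hat f_K(0,x)-\hat f_L(0,x)|\le C\eta\,(\eta+z(x))^{-1/2}.$$

If $z(x)\le4\eta$, both chords have length $O(\sqrt\eta)$. If $z(x)>4\eta$ and $x$ is outside the ends of $K$, both are empty. In the remaining case, $L$ has a point within $\eta$ of $(x,g_+^K(x))$, so (3.1) gives $g_+^L(x)\ge g_+^K(x)-C\eta z(x)^{-1/2}$. Interchanging the bodies, and treating $g_-$ in the same way, proves (A.5).

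Summing the squares over the grid gives

$$\mathcal I(AD_h,AD_{-h})\le C\eta+Cn\eta^2\log(1/\eta)\le C.$$

Now (T1) proves (b).

For (c), stretch the plane perpendicularly to the bisector of the two normals by a factor in $[1-c_1,1+c_1]$. This multiplies $\tan(\beta/2)$ by that factor. The resulting angles fill an interval of length at least $c\beta$. This interval contains a multiple of $\pi/q$ for $q=\lceil\pi/(c\beta)\rceil$. ∎

*Proof of Lemma 6.* Fix $\alpha=\alpha_j$. The boundary point of $D_h$ with polar angle $\alpha+\psi'$, $0<\psi'<\pi$, lies on the line with

$$t=(\varrho+h(\alpha+\psi'))\cos\psi'.$$

If $h(\alpha+\psi')\ne0$, then $\sin\psi'\ge1/(2m)$, and so $t=\varrho\cos\psi$ with $\psi=\psi'+O(\delta)$. Otherwise the same holds with $\psi=\psi'$. In both cases, the distance from this point to the foot of the perpendicular from the origin is

$$\big((\varrho+h(\alpha+\psi'))^2-t^2\big)^{1/2}=\varrho\sin\psi+\frac{h(\alpha+\psi)}{\sin\psi}+O(\delta\delta').$$

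The other endpoint of the chord is treated in the same way. Thus

$$(\hat f_{D_h}-\hat f_{D_0})(\alpha,\varrho\cos\psi)=\frac{h(\alpha+\psi)+h(\alpha-\psi)}{\sin\psi}+O(\delta\delta'),$$

and both projections vanish for $|t|\ge\varrho$.

The fraction vanishes where $\sin\psi<1/(2m)$, so its square has total variation $O(\delta\delta')$. The sum of this square over the grid therefore differs by $O(\delta\delta')$ from $n$ times its integral in $t$. This gives (5.1). ∎
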